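\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\alg}{\text{ALG}}
\newcommand{\mub}{\text{MUB}}

\title{Hierarchical Clustering: a Simpler Proof\\ and a 0.59 Revenue Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Hierarchical Clustering tree describes a data set at all scales at once. Given similarities $w_{ij}\ge 0$ between $n$ points, Moseley and Wang (NIPS 2017) score such a tree $T$ by its revenue $\sum_{i<j} w_{ij}(n-|T_{ij}|)$, where $|T_{ij}|$ is the size of the smallest cluster containing $i$ and $j$. Alon, Azar and Vainstein (COLT 2020) obtained a $0.585$ approximation for this goal function from two ingredients. One is their probabilistic proof that some bisection earns half of the optimal revenue. The other is a $0.8776$ approximation for \textsc{Max-Uncut Bisection}, which rests on the Lasserre hierarchy and on a computer-assisted analysis.

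We shorten the first ingredient and remove the second. The bisection theorem, and with it the reduction to \textsc{Max-Uncut Bisection}, follows in a few lines from a deterministic greedy rule. We then show that no bisection has to be computed. It is enough to solve one ordinary semidefinite program, project the solution to a random plane and cut that plane into three sectors. The entire analysis can be checked by hand, and it yields the slightly better ratio $0.59$.
\end{abstract}

\section{Introduction}

Hierarchical Clustering (HC) organizes data points into nested clusters, represented by a rooted tree whose leaves are the points. Such trees have long been built by repeatedly merging or splitting clusters. Their study as an optimization problem began with the cost function of Dasgupta \cite{Das}. We consider its complement, the revenue goal function of Moseley and Wang \cite{MW}. The input is a set $V$ of $n$ points with a similarity $w_{ij}\ge 0$ for each pair, and the task is to maximize
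\[
R(T)=\sum_{i<j} w_{ij}\,(n-|T_{ij}|)
\]
over all HC trees $T$. Here $|T_{ij}|$ counts the leaves below the least common ancestor of $i$ and $j$.

Random splitting achieves a ratio of $1/3$ \cite{MW}. Charikar et al.\ \cite{CCN} raised the ratio to $0.3364$. Ahmadian et al.\ \cite{ACE} reached $0.4246$ by choosing the top cut with an algorithm for \textsc{Max-Uncut Bisection} ($\mub$), the problem of halving $V$ while keeping as much weight as possible inside the halves. Alon, Azar and Vainstein \cite{AAV} then proved that a single bisection can earn half of the optimal revenue. They deduced that a ratio of $p$ for $\mub$ gives a ratio of $\frac23p$ for revenue, which is $0.585$ for $p=0.8776$. We know of no later improvement or other proof.

Most of the difficulty behind the number $0.585$ lies in the value of $p$. It comes from the algorithm of Austrin et al.\ \cite{ABG}, carried over to $\mub$ by Wu et al.\ \cite{WDX}. That algorithm conditions a solution of the Lasserre hierarchy as in \cite{RT} and rounds it with specially chosen biases. Its ratio is certified by a large computer search, and its authors loosely estimate its running time at $O(n^{10^{100}})$. Our proof needs none of this.

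\medskip
\noindent\textbf{Our contributions.} We reprove both theorems of \cite{AAV}.
\begin{itemize}
\item We give a short deterministic proof that any HC tree can be turned into a bisection with at least half of its revenue (Theorem \ref{thm:bisection}). The $\frac23p$ reduction follows at once (Corollary \ref{cor:mub}). A reader who accepts the $\mub$ algorithm as a black box may stop there.
\item We prove the $0.585$ approximation, with the constant improved to $0.59$, without any algorithm for $\mub$ (Theorem \ref{thm:approx}). We use only the solvability of semidefinite programs (SDPs) and a known identity for two Gaussian points in the plane, whose short derivation we include.
\end{itemize}

\noindent\textbf{Techniques.} The idea of ordering the leaves so that similar points are close, and then rotating a cut through this order, is due to \cite{AAV}. So is the inequality of Lemma \ref{lem:order}. They obtain it by defining a distribution over drawings of the tree and computing expected ranks and distances. We instead take the cheaper of two concatenations at each node, which also gives the derandomization that they mention without details.

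The larger saving is in the algorithm. Rounding an SDP to a bisection is hard because the sizes of the two sides must be concentrated. However, if a partition is followed by random splitting, then the revenue of a pair is \emph{linear} in the sizes of the parts containing its two points. It therefore suffices to bound the expected size of the part containing a given point. This is a sum of pairwise probabilities, which we control by Jensen's inequality.

\medskip
\noindent\textbf{Related work.} The choice of concatenation orders in a tree was studied for linear arrangement problems by Bar-Yehuda et al.\ \cite{BEFN}. The outline of our algorithm (solve an SDP with spreading constraints, round it once, continue randomly) is that of Charikar et al.\ \cite{CCN}. They relax the levels of the tree and round with a hyperplane, while we relax a circular order and round into three parts. An SDP for a different circular arrangement problem appears in \cite{MN}.

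The rounding itself is the one Frieze and Jerrum \cite{FJ} introduced for \textsc{Max-3-Cut}. Its exact analysis is due to Goemans and Williamson \cite{GW} and de Klerk et al.\ \cite{KPW}, and we use the formulation of Newman \cite{New}. For recent applications of this rounding to flat clustering see \cite{GM}.

\section{Notation and Preliminaries}

We write $OPT$ for the largest revenue of an HC tree. Splitting a node with more than two children never increases any $|T_{ij}|$, so every tree can be made binary without losing revenue. As in \cite{AAV}, we take $n$ to be even. The algorithm is extended to odd $n$ in Section \ref{sec:approx}.

\begin{definition}
A bisection is an HC tree whose only clusters, apart from $V$ and the single points, are two disjoint sets of size $n/2$. Its revenue is $n/2$ times the weight of the pairs it leaves uncut.
\end{definition}

Let $RAND$ be the algorithm that splits a set uniformly at random into two nonempty sets and recurses on both.

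\begin{observation}[\cite{MW}]
\label{obs:rand}
If $i$ and $j$ lie in a cluster of size $m$ whose subtree is built by $RAND$, then
\[
E\big[\,n-|T_{ij}|\,\big]=n-m+\frac{m-2}{3}.
\]
\end{observation}

\noindent Indeed, let $k$ be a third point of the cluster. Exactly one of $i,j,k$ is the first to be separated from the other two, and by symmetry it is $k$ with probability $1/3$.

\section{Greedy Construction of a High Revenue Bisection}

\begin{theorem}
\label{thm:bisection}
Given any HC tree $T$, one can find deterministically and in polynomial time a bisection $X$ with $R(X)\ge\frac12R(T)$. In particular, some bisection satisfies
\[
R(X)\ge \frac12 OPT,
\]
and the constant $\frac12$ is tight.
\end{theorem}

\noindent For an ordering of $V$, let $y_{ij}$ be the distance between the positions of $i$ and $j$.

\begin{lemma}
\label{lem:order}
For every binary HC tree $T$ there is an ordering with $\sum_{i<j} w_{ij}(n-2y_{ij})\ge R(T)$.
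\end{lemma}

\begin{proof}
We list the leaves below each node, working from the bottom up. Suppose the children of a node have the lists $A$ and $B$. If $i$ is entry $s$ of $A$ and $j$ is entry $t$ of $B$, then their distances in the concatenations $AB$ and $BA$ add up to
\[
(|A|+t-s)+(|B|+s-t)=|T_{ij}|.
\]
So in one of the two concatenations we have $\sum 2w_{ij}y_{ij}\le\sum w_{ij}|T_{ij}|$, where both sums range over $i\in A$ and $j\in B$. Keep that one. Later steps do not change these distances, and summing over all nodes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bisection}]
Make $T$ binary and space the points evenly around a circle in the order built above. The $n/2$ diameters passing midway between neighboring points define $n/2$ bisections. Exactly $\min(y_{ij},n-y_{ij})\le y_{ij}$ of them separate $i$ from $j$, one for each gap on the shorter arc. Their average revenue is thus at least $\sum_{i<j}w_{ij}(\frac n2-y_{ij})\ge\frac12R(T)$, and we output the best one.

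For tightness we use, as in \cite{AAV}, a perfect matching with unit weights. Making matched points siblings gives $OPT=\frac n2(n-2)$. If $n/2$ is odd, then every bisection cuts an edge, so it earns at most $\frac n2(\frac n2-1)=\frac12OPT$.
\end{proof}

\begin{corollary}
\label{cor:mub}
Running a $p$ approximation for $\mub$, and then $RAND$ on each half, yields an expected revenue of at least $\frac23p\,(1-\frac1n)\,OPT$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:bisection} some bisection leaves weight at least $OPT/n$ uncut, so the first cut leaves at least $p\cdot OPT/n$. By Observation \ref{obs:rand} with $m=n/2$, each unit of this weight earns $\frac23(n-1)$.
\end{proof}

\begin{remark}
This is the $\frac23p$ theorem of \cite{AAV}. The factor $1-\frac1n$ is absent there because $\frac{m-2}3$ is rounded to $\frac m3$. It cannot be dropped: for $p=1$ the matching above attains our bound exactly. With $p=0.8776$ the ratio exceeds $0.585$ for all large $n$.
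\end{remark}

\section{A 0.59 Approximation without Max-Uncut Bisection}
\label{sec:approx}

Define the vector $c=(c_0,\dots,c_{n-1})$ by $c_t=1-\frac4n\min(t,n-t)$. Our algorithm, $\alg$, has three steps.
\begin{enumerate}
\item Find unit vectors $v_i$ for $i\in V$, with inner products $K_{ij}=\langle v_i,v_j\rangle$, that maximize
\[
\frac n2\sum_{i<j}w_{ij}(1+K_{ij})
\]
subject to $(K_{ik})_{k\in V}=D_ic$ for every $i$, where $D_i$ is a doubly stochastic matrix of variables. This is an SDP with $O(n^3)$ variables.
\item Draw independent standard Gaussian vectors $z_1,z_2$ and map each $i$ to $(\langle z_1,v_i\rangle,\langle z_2,v_i\rangle)$. Three fixed sectors of $120^\circ$ around the origin divide $V$ into three parts. Let $C_i$ be the part containing $i$.
\item At the root split off one of the three parts, chosen uniformly. Then separate the other two, and run $RAND$ inside each part. Empty parts are omitted from the tree.
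\end{enumerate}

\begin{theorem}
\label{thm:approx}
For all $n$ above an absolute constant, the expected revenue of $\alg$ is at least $0.59\cdot OPT$. Hence the revenue problem has a randomized polynomial time $0.59$ approximation.
\end{theorem}

\noindent We begin by checking that the SDP is a relaxation.

\begin{lemma}
\label{lem:relax}
The value of the SDP is at least $OPT$.
\end{lemma}

\begin{proof}
Take the circle built in the proof of Theorem \ref{thm:bisection} from an optimal tree. Give $v_i$ one coordinate for each of the $n/2$ diameters, equal to $\pm\sqrt{2/n}$ according to the side on which $i$ lies. If $k$ is $t$ steps clockwise from $i$, then $v_i$ and $v_k$ differ in $\min(t,n-t)$ coordinates, so $K_{ik}=c_t$. The constraints therefore hold with permutation matrices $D_i$. Moreover $\frac n2(1+K_{ij})\ge n-2y_{ij}$, and Lemma \ref{lem:order} applies.
\end{proof}

To analyze the rounding, let $g(x)=\arccos^2(-x)$ for $x\in[-1,1]$. This function is increasing and convex, because $g'(x)=2\theta/\sin\theta$ with $\theta=\arccos(-x)$.

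\begin{fact}[\cite{GW,KPW}; see {\cite[Lemma 4]{New}} with $k=3$]
\label{fact:sectors}
Two unit vectors with inner product $x$ are mapped by Step 2 to the same sector with probability
\[
\psi(x)=\frac13+\frac{3}{4\pi^2}\big(g(x)-g(-x/2)\big).
\]
\end{fact}

\noindent The next two lemmas say that the parts are small in expectation, and that close vectors tend to share a part.

\begin{lemma}
\label{lem:size}
For every $i$ we have $E[|C_i|]\le 0.3689\,n+1$.
\end{lemma}

\begin{proof}
Since $D_i$ is doubly stochastic, Jensen's inequality gives $\sum_k g(K_{ik})\le\sum_t g(c_t)$. As $g$ is increasing and $g(-1)=0$,
\[
\sum_t g(c_t)=g(1)+2\sum_{t=1}^{n/2}g\Big(1-\frac{4t}n\Big)\le\pi^2+\frac n2\int_{-1}^1g(x)\,dx=\pi^2+\frac n2(\pi^2-4).
\]
Also $\sum_kK_{ik}=\sum_tc_t=0$, because $c_{t+n/2}=-c_t$. So Jensen's inequality gives $\sum_k g(-K_{ik}/2)\ge ng(0)=n\pi^2/4$. Together,
\[
E[|C_i|]=\sum_k\psi(K_{ik})\le\Big(\frac13+\frac3{16}-\frac3{2\pi^2}\Big)n+\frac34\le0.3689\,n+1.\qedhere
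\]
\end{proof}

\begin{lemma}
\label{lem:line}
For every $x\in[-1,1]$ we have $\psi(x)\ge0.3115+0.4425\,x$.
\end{lemma}

\begin{proof}
Let $F(x)=g(x)-g(-x/2)$ and $\lambda=0.59\pi^2=5.8230\ldots$. It suffices to show that $F(x)\ge\lambda x-0.287$.

For $x\le0$, bound $g(x)$ from below by the tangent at $0$, and $g(-x/2)$ from above by the chord over $[0,\frac12]$. This gives $F(x)\ge(\pi+\frac{7}{36}\pi^2)x\ge\lambda x$.

For $x\ge0$, let $a=\arcsin x\ge x+\frac{x^3}6$ and $b=\arcsin\frac x2\ge\frac x2+\frac{x^3}{48}$. Then $b\le a/2$ by convexity, so
\[
F(x)=\pi(a+b)+a^2-b^2\ge\pi(a+b)+\tfrac34a^2\ge4.712x+0.75x^2+0.589x^3+0.25x^4.
\]
Substituting $x^3\ge x^2-\frac x4$ and $x^4\ge\frac{x^2}2-\frac1{16}$, we get
\[
F(x)-\lambda x+0.287\ge1.464x^2-1.259x+0.271.
\]
The right-hand side is positive, since its discriminant is negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
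Fix a pair $i,j$ and let $\chi$ be the indicator of $C_i=C_j$. Given the three parts, the expectation of $n-|T_{ij}|$ is
\[
\frac{n+2(n-1)\chi-|C_i|-|C_j|}{3}.
\]
For $\chi=1$ this is Observation \ref{obs:rand}. For $\chi=0$ the pair earns the size of the third part if that part is split off first, and nothing otherwise. Now $E[\chi]=\psi(K_{ij})\le 1$, so Lemmas \ref{lem:size} and \ref{lem:line} yield
\begin{align*}
E\big[\,n-|T_{ij}|\,\big]&\ge\frac{n+2n(0.3115+0.4425K_{ij})-2-2(0.3689n+1)}3\\
&=0.59\cdot\frac n2(1+K_{ij})+\frac{0.0002n-4}{3}.
\end{align*}
The last term is nonnegative for $n\ge20000$. Multiplying by $w_{ij}$, summing and applying Lemma \ref{lem:relax} gives $E[R(T)]\ge0.59\cdot OPT$.

The last term grows linearly in $n$, so for large $n$ it also covers two technical points. First, $g$ is uniformly continuous, so solving the SDP only up to a small constant error costs an arbitrarily small multiple of $n$ per unit of weight. Second, if $n$ is odd we add a point with zero similarities, which does not decrease $OPT$, and delete it from the output, which costs at most $1$ per unit of weight. Finally, instances of bounded size are solved by exhaustive search.
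\end{proof}

\begin{remark}
For completeness we derive Fact \ref{fact:sectors}. The cases $x=\pm1$ are immediate, so let $|x|<1$. Polar coordinates give $\int_0^\infty\!\int_0^\infty e^{urs-(r^2+s^2)/2}\,dr\,ds=g'(u)/2$ for $|u|<1$. The polar angles of the two projected points have a joint density that depends only on their difference $\delta$. Integrating out the radii shows that it equals
\[
\frac{1-x^2}{4\pi^2}\int_0^\infty\!\!\int_0^\infty rs\,e^{xrs\cos\delta-(r^2+s^2)/2}\,dr\,ds=\frac{1-x^2}{8\pi^2}\,g''(x\cos\delta).
\]
Since $(1-u^2)g''(u)-ug'(u)=2$, this is $H''(\delta)$ for the even function $H(\delta)=(\delta^2-g(x\cos\delta))/(8\pi^2)$. Both angles therefore lie in a given sector with probability $2(H(2\pi/3)-H(0))=\psi(x)/3$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACE} S.~Ahmadian, V.~Chatziafratis, A.~Epasto, E.~Lee, M.~Mahdian, K.~Makarychev and G.~Yaroslavtsev. Bisect and conquer: hierarchical clustering via Max-Uncut Bisection. In \emph{AISTATS}, 2020. arXiv:1912.06983.

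\bibitem{AAV} N.~Alon, Y.~Azar and D.~Vainstein. Hierarchical clustering: a 0.585 revenue approximation. In \emph{COLT}, 2020. arXiv:2006.01933.

\bibitem{ABG} P.~Austrin, S.~Benabbas and K.~Georgiou. Better balance by being biased: a 0.8776-approximation for Max Bisection. \emph{ACM Trans. Algorithms}, 13(1):2:1--2:27, 2016. arXiv:1205.0458.

\bibitem{BEFN} R.~Bar-Yehuda, G.~Even, J.~Feldman and J.~Naor. Computing an optimal orientation of a balanced decomposition tree for linear arrangement problems. \emph{J. Graph Algorithms Appl.}, 5(4):1--27, 2001.

\bibitem{CCN} M.~Charikar, V.~Chatziafratis and R.~Niazadeh. Hierarchical clustering better than average-linkage. In \emph{SODA}, pages 2291--2304, 2019.

\bibitem{Das} S.~Dasgupta. A cost function for similarity-based hierarchical clustering. In \emph{STOC}, pages 118--127, 2016.

\bibitem{KPW} E.~de Klerk, D.~V. Pasechnik and J.~P. Warners. On approximate graph colouring and Max-$k$-Cut algorithms based on the $\vartheta$-function. \emph{J. Comb. Optim.}, 8(3):267--294, 2004.

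\bibitem{FJ} A.~Frieze and M.~Jerrum. Improved approximation algorithms for Max $k$-Cut and Max Bisection. \emph{Algorithmica}, 18(1), 1997.

\bibitem{GM} D.~Garc\'ia-Soriano and A.~Miyauchi. Hermite brings a laptop: analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Approximation algorithms for Max-3-Cut and other problems via complex semidefinite programming. \emph{J. Comput. Syst. Sci.}, 68:442--470, 2004.

\bibitem{MN} K.~Makarychev and A.~Newman. Complex semidefinite programming revisited and the assembly of circular genomes. In \emph{ICS}, pages 444--459, 2011.

\bibitem{MW} B.~Moseley and J.~Wang. Approximation bounds for hierarchical clustering: average linkage, bisecting $k$-means, and local search. In \emph{NIPS}, pages 3094--3103, 2017.

\bibitem{New} A.~Newman. Complex semidefinite programming and Max-$k$-Cut. arXiv:1812.10770, 2018.

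\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{WDX} C.~Wu, D.~Du and D.~Xu. An improved semidefinite programming hierarchies rounding approximation algorithm for maximum graph bisection problems. \emph{J. Comb. Optim.}, 29(1):53--66, 2015.

\end{thebibliography}

\end{document}
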